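\documentclass[final,3p,times]{elsarticle}

\usepackage{hyperref}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\Prob}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Local stability in slotted CSMA line networks of arbitrary length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A line of $N$ wireless nodes relays packets from a saturated source, and in each time slot a CSMA protocol chooses the transmitters afresh among the non-empty nodes. For the product-form protocol with back-off rate $\nu$ and interference range $k$, and for every $N\ge 2k+1$, we prove that the queues at nodes $2,\ldots,k+1$ grow at explicit linear rates, that all later queues converge jointly in distribution, and that the end-to-end throughput is exactly $\nu/(1+(2k+1)\nu)$. For the random-order protocol with nearest-neighbour interference, and for every $N\ge4$, we prove that node 2 is the only unstable relay, that the throughput lies between $0.38$ and $0.398$, and that the mean stationary backlog beyond node 2 is $O(N)$. Under the latter protocol, bounded i.i.d.\ arrivals of any rate below $13/32=0.40625$ are carried in full, so overloading the source lowers the throughput.
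\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec.introduction}

When a queueing network is offered more traffic than it can carry, one wants to know which queues grow, what becomes of the others, and how much traffic still gets through. For Jackson networks these questions were answered by Goodman and Massey \cite{GM}. Adan, Foss, Shneer and Weiss \cite{AFSW} use the term \emph{local stability} for the convergence of one part of a transient Markov chain. They prove that it holds if the other components tend to infinity almost surely and if, while these are positive, the part in question moves as an ergodic chain. To apply their result one must already know which queues diverge, and that the remaining ones form an ergodic chain.

One of their examples is a line of wireless nodes which relay packets under a carrier-sense multiple access (CSMA) protocol. Here that knowledge is the difficult part. Nearby nodes block each other, so the service rate of a node depends on which queues around it are empty. The system is also not monotone, since a packet at one node hinders the neighbours of that node and thereby helps their neighbours. To our knowledge, the stable queues have been identified rigorously only for short lines.

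We treat lines of arbitrary length $N$ with a saturated first node, under two protocols in which the transmitters are drawn afresh in every slot. Theorem \ref{thm.product} concerns the \emph{product-form} protocol, with any back-off rate $\nu$, any interference range $k$ and $N\ge2k+1$. Exactly the relays $2,\ldots,k+1$ are unstable, and the rest of the line is locally stable. Although we have no formula for its limiting distribution, all the growth rates are explicit, and the throughput equals $\nu/(1+(2k+1)\nu)$ whatever the length. Theorems \ref{thm.order} and \ref{thm.arrivals} concern the \emph{random-order} protocol with $k=1$ and $N\ge4$. Node 2 is the only unstable relay, the backlog beyond it is at most linear in $N$, and the line delivers more from a suitably limited source than from a saturated one.

The reason is the same in both cases. The nodes to the left of node $k+1$ are never blocked from further left, so they compete with it as hard as possible. This gives a linear relation between transmission probabilities which limits the flow into the rest of the line. Every later non-empty node satisfies a linear inequality in the opposite direction, which lets it carry that flow. These relations hold state by state, so they can be assembled into a Lyapunov function without computing any stationary distribution.

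Section \ref{sec.model} describes the networks and earlier work on them. Section \ref{sec.general} contains two general propositions, which are applied to the two protocols in Sections \ref{sec.product} and \ref{sec.order}. Our Lyapunov function combines two familiar devices: a maximum of linear functions, as in Dai and Weiss \cite{DW}, and exponential moment bounds obtained from a negative drift, as in Hajek \cite{Hajek}.

\section{Line networks governed by CSMA protocols}
\label{sec.model}

\subsection{The line}

Nodes $1,\ldots,N$ are placed on a line, and two nodes interfere if their distance is at most $k$, where $k\ge1$. Node 1 is \emph{saturated}, that is, it always has a packet to send. Node $j\ge2$ holds $Q_j(n)$ packets at the start of slot $n$. Let $S(n)$ be the set of non-empty nodes, including node 1. A \emph{schedule} is a subset of $S(n)$ in which no two nodes interfere. In slot $n$ a schedule is drawn from a distribution that depends on the past only through $S(n)$, and each of its nodes passes one packet to the right. Packets sent by node $N$ leave. If $D_j(n)$ is the indicator that node $j$ transmits, then
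\begin{equation}\label{eq.dynamics}
Q_j(n+1)=Q_j(n)+D_{j-1}(n)-D_j(n),\qquad 2\le j\le N.
\end{equation}
The \emph{throughput} is the almost sure limit of $n^{-1}\sum_{t<n}D_N(t)$.

Let $r_j=r_j(S)$ be the probability that node $j$ transmits when the set of non-empty nodes is $S$. Thus $r_j=0$ for every integer $j\notin S$. We write $\Delta f$ for the expected one-step increment of a function $f$ of the state, so that $\Delta Q_j=r_{j-1}-r_j$. Intervals of nodes are intervals of integers.

Following the terminology of \cite{FMM}, the \emph{induced chain} is the Markov chain $(Q_{k+2},\ldots,Q_N)$ obtained by treating nodes $1,\ldots,k+1$ as permanently non-empty. We call a chain \emph{ergodic} if it has an aperiodic positive recurrent state which is reached almost surely from every state.

\subsection{The product-form protocol}

Fix $\nu>0$. The product-form protocol chooses each schedule $I\subseteq S$, the empty one included, with probability proportional to $\nu^{|I|}$. This is the equilibrium distribution of the set of transmitters in the classical CSMA model of Boorstyn et al.\ \cite{BKMS}, when the nodes in $S$ compete with back-off rate $\nu$ and unit mean transmission time. Using it to serve queues corresponds to the usual assumption that this equilibrium is reached quickly compared with changes of $S$; see Bonald and Feuillet \cite{BF}.

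\subsection{The random-order protocol}

Here $k=1$. In each slot the non-empty nodes draw independent back-off times, uniform on $(0,1)$, and are examined in increasing order of these times. A node joins the schedule unless one of its neighbours has already done so.

Shneer and Stolyar \cite{SS} analyse this protocol for single-hop traffic, in which every node has its own arrivals of rate $\lambda$ and each packet is sent only once. They prove stability for $\lambda<2/5$, and they name the stability and the end-to-end throughput of the multi-hop line as a further and harder problem.

\subsection{Earlier work on multi-hop lines}

Shneer and van de Ven \cite{SV} analyse a CSMA/CA line of three nodes, in which the second queue is unstable and the third is stable. In our setting, $N=3$ and $k=1$ give an induced chain of birth-and-death type. Under the random-order protocol it moves up from $0$ with probability $1/2$, and elsewhere it moves up with probability $1/3$ and down with probability $2/3$. The throughput is then $2/5$. For general $N$ the induced chain is a random walk in an orthant of dimension $N-k-1$, whose drift changes from face to face.

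Aziz, Starobinski and Thiran \cite{AST} study a slotted model with hidden nodes, and prove stability for three hops and instability for four. Hellings, Borst and van Leeuwaarden \cite{HBL} give partial results and conjectures for continuous-time lines with back-offs. A bottleneck at node 2 is observed in the simulations of \cite{VLDJ}, and a mean-field version of the multi-hop network is studied in \cite{CVS}.

\section{Two criteria for local stability}
\label{sec.general}

The first proposition reduces the problem to the induced chain.

\begin{proposition}\label{prop.reduction}
Let $N\ge2k+1$ and suppose that:
\begin{enumerate}
\item $r_j>0$ whenever $j\in S$.
\item For some $\kappa>0$ we have $r_i-r_{i+1}\ge\kappa\, r_{i+k+1}$ whenever $1\le i\le k$ and $[1,i]\subseteq S$.
\item The induced chain is ergodic, with stationary distribution $\pi$.
\end{enumerate}
Then, from every initial state, $Q_2(n),\ldots,Q_{k+1}(n)\to\infty$ a.s., the distribution of $(Q_{k+2}(n),\ldots,Q_N(n))$ converges to $\pi$ in total variation, and $n^{-1}\sum_{t<n}D_j(t)\to\E_\pi r_j$ a.s.\ for every $j$.
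\end{proposition}

\begin{proof}
There are finitely many sets $S$, so $r_j\ge p$ for all $j\in S$ and some $p>0$. From any state, with probability at least $p^N$, nodes $1,\ldots,N$ transmit one after another in the next $N$ slots. Hence $\liminf n^{-1}\sum_{t<n}D_j(t)>0$ a.s.\ for every $j$. The strong law for martingales with bounded differences gives
\begin{equation}\label{eq.martingale}
\sum_{t<n}\big(D_j(t)-r_j(S(t))\big)=o(n)\quad\mbox{a.s.}
\end{equation}
Let $1\le i\le k$, and suppose that a.s.\ nodes $1,\ldots,i$ are non-empty from some time on. This is true for $i=1$. By \eqref{eq.dynamics}, \eqref{eq.martingale} and Condition 2,
\[
Q_{i+1}(n)\ge\kappa\sum_{t<n}D_{i+k+1}(t)+o(n)\to\infty\quad\mbox{a.s.}
\]
The first claim follows by induction on $i$.

The rest is the coupling argument of \cite[Proposition 1]{AFSW}. Start the induced chain at time $n_0$ from the state $(Q_{k+2}(n_0),\ldots,Q_N(n_0))$, and let it use the same schedules as the line for as long as $Q_2,\ldots,Q_{k+1}$ remain positive. The probability that this lasts forever tends to 1 as $n_0\to\infty$. The induced chain converges to $\pi$ in total variation. By the ergodic theorem and \eqref{eq.martingale}, its transmission rates are $\E_\pi r_j$. Both conclusions therefore pass to the line.
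\end{proof}

The second proposition will be used to verify Condition 3. It applies to a family of functions each of which either drifts downwards or lies well below another one. Its constants do not depend on the size of the family.

\begin{proposition}\label{prop.lyapunov}
Let $0<\delta\le K$ and $d\ge1$, and put
\[
\eta=\frac{\delta}{2K^2},\qquad \gamma=\frac{\eta\delta}{4},\qquad L=\frac1\eta\log\frac{4d}{\gamma}.
\]
Let $X(n)$ be a Markov chain on a countable space, let $Z_1,\ldots,Z_m$ be functions of the state which change by at most $K$ in one step, and let $Z_0=0$. Suppose that in every state, for every $1\le i\le m$, at least one of the following holds:
\begin{enumerate}
\item $\Delta Z_i\le-\delta$.
\item $Z_i\le Z_l-L$ for some $0\le l\le m$ with $|l-i|\le d$.
\end{enumerate}
Then $V=\sum_{i=1}^m e^{\eta Z_i}$ satisfies, for every initial state $x$,
\begin{equation}\label{eq.V}
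\E_x V(X(n))\le 1+(1-\gamma)^n\,(V(x)-1).
\end{equation}
Suppose also that the sets $\{\max_{i\ge1} Z_i\le z\}$ are finite, and that some state with a positive holding probability is accessible from every state. Then the chain is ergodic, and its stationary distribution $\pi$ satisfies $\E_\pi V\le1$.
\end{proposition}

\begin{proof}
We have $\eta K\le1/2$, and $e^y\le1+y+y^2$ for $|y|\le1$. If $i$ satisfies the first alternative, one step multiplies $e^{\eta Z_i}$ in expectation by at most $1-\eta\delta+\eta^2K^2=1-2\gamma$. For any other $i$ the factor is at most $e^{1/2}<2$, and $e^{\eta Z_i}\le e^{-\eta L}e^{\eta Z_l}$ for some $l\ne i$ within distance $d$. Each $l$ is used by at most $2d$ indices $i$. Therefore
\[
V+\Delta V\le(1-2\gamma)V+4d\,e^{-\eta L}(V+1)=(1-\gamma)V+\gamma,
\]
and iteration gives \eqref{eq.V}.

Under the additional assumptions the set $\{V\le2\}$ is finite, and $\Delta V\le-\gamma$ outside it. By Foster's criterion the chain returns to this set in finite mean time from every state. The distinguished state is accessible from each point of this finite set, so it too is reached in finite mean time, and the chain is ergodic. Finally, \eqref{eq.V} and Fatou's lemma give $\E_\pi V\le1$.
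\end{proof}

\section{Local stability under the product-form protocol}
\label{sec.product}

Throughout this section $N\ge 2k+1$, and
\[
c=k+1+\frac1\nu,\qquad \tau=\frac1{c+k}=\frac{\nu}{1+(2k+1)\nu}.
\]
We call $l$ a \emph{front node} if $l\in S$ and $S\cap[l+1,l+k]=\emptyset$. The main point of the next lemma is that the identity (c), which holds at the source, has a mirror image (b), which holds as an inequality at every non-empty node.

\begin{lemma}\label{lem.product}
The product-form protocol has the following properties.
\begin{enumerate}
\item[(a)] If $l$ is a front node, then $r_l\ge1/c>\tau$.
\item[(b)] If $j\in S$, then $c\,r_j+\sum_{i=1}^k r_{j-i}\ge1$. Equality implies that $j+k$ is a front node.
\item[(c)] If $[1,k+1]\subseteq S$, then $c\,r_{k+1}+\sum_{i=1}^k r_{k+1+i}=1$.
\item[(d)] If $[1,k+1]\subseteq S$ and $j\in S\cap[k+2,2k+1]$, then $r_j\ge r_{k+1}$. Equality implies that $j+k$ is a front node.
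\item[(e)] If $1\le i\le k$ and $[1,i]\subseteq S$, then $r_i-r_{i+1}\ge\nu\, r_{i+k+1}/(1+i\nu)$, with equality if $i+1\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $J$ of integers, let $v(J)$ be the probability that no node in $J$ transmits. Removing $l$ from a schedule divides its weight by $\nu$. So, for $l\in S\setminus J$,
\begin{equation}\label{eq.remove}
\Prob(l\mbox{ transmits and no node in }J\mbox{ does})=\nu\,v\big(J\cup[l-k,l+k]\big).
\end{equation}
In particular, $r_l=\nu\, v[l-k,l+k]$ for $l\in S$. We also use repeatedly that at most one of $k+1$ consecutive nodes transmits.

(a) Every $i\in[l-k,l]$ has $r_i\le\nu\,v[l-k,l]$, with equality for the front node $l$. Hence
\[
1=v[l-k,l]+\sum_{i=l-k}^l r_i\le\Big(\frac1\nu+k+1\Big)r_l .
\]

(b) Split the event that no node in $[j-k,j]$ transmits according to which node of $[j+1,j+k]$ does, if any. By \eqref{eq.remove},
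\begin{align*}
1-\sum_{i=0}^k r_{j-i}=v[j-k,j]&=v[j-k,j+k]+\nu\sum_{l\in S\cap[j+1,j+k]}v[j-k,l+k]\\
&\le(1+k\nu)\,v[j-k,j+k]=(c-1)\,r_j.
\end{align*}
Equality requires $j+k\in S$ and $v[j-k,j+2k]=v[j-k,j+k]$. Every single node of $S$ forms a schedule of positive probability, so the latter forces $S\cap[j+k+1,j+2k]=\emptyset$.

(c) Reflect the computation in (b) and take $j=k+1$. There are no nodes to the left of node 1, so
\[
1-\sum_{i=0}^k r_{k+1+i}=v[1,2k+1]+\nu\sum_{l=1}^k v[l-k,2k+1]=(1+k\nu)\,v[1,2k+1]=(c-1)\,r_{k+1}.
\]

(d) Put $p=j-k-1$, so that $1\le p\le k$. Splitting according to the transmitter in $[1,p]$ gives
\[
r_j/\nu=v[p+1,j+k]=(1+p\nu)\,v[1,j+k].
\]
The interval $[2k+2,j+k]$ also has $p$ elements. Splitting according to the transmitter in it gives
\[
r_{k+1}/\nu=v[1,2k+1]=v[1,j+k]+\nu\sum_{l\in S\cap[2k+2,j+k]}v[1,l+k]\le(1+p\nu)\,v[1,j+k].
\]
Equality requires $j+k\in S$ and $v[1,j+2k]=v[1,j+k]$, and we conclude as in (b).

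(e) We have $r_i=\nu\,v[1,i+k]$ and $r_{i+1}\le\nu\,v[1,i+k+1]$, with equality if $i+1\in S$. The difference $v[1,i+k]-v[1,i+k+1]$ is the probability that $i+k+1$ is the left-most transmitter. Given that this node transmits, nodes $i+1,\ldots,i+k$ are silent, and nodes $1,\ldots,i$ are all silent with probability $1/(1+i\nu)$.
\end{proof}

\begin{theorem}\label{thm.product}
Consider the product-form protocol with $\nu>0$, $k\ge1$ and $N\ge2k+1$. From every initial state:
\begin{enumerate}
\item[(i)] The distribution of $(Q_{k+2}(n),\ldots,Q_N(n))$ converges in total variation to the stationary distribution of the induced chain, which is ergodic.
\item[(ii)] The throughput equals $\tau=\nu/(1+(2k+1)\nu)$.
\item[(iii)] For $1\le i\le k$, we have $Q_{i+1}(n)/n\to\nu\tau/(1+i\nu)$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition 1 of Proposition \ref{prop.reduction} is clear, and Condition 2 is Lemma \ref{lem.product}(e). We now work with the induced chain. For $k+1\le j\le N$ put
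\[
B_j=\sum_{i=k+2}^jQ_i,\qquad W=\tau\sum_{i=1}^kB_{k+1+i},\qquad x_j=B_j-W.
\]
Then $\Delta B_j=r_{k+1}-r_j$. Lemma \ref{lem.product}(c) gives $\Delta W=\tau\big((c+k)r_{k+1}-1\big)=r_{k+1}-\tau$, and so in every state
\begin{equation}\label{eq.x}
\Delta x_j=\tau-r_j .
\end{equation}
Note that $0\le x_j\le B_N$ for $j\ge2k+1$, because then $W\le k\tau B_j\le B_j$.

For $k+2\le j\le N$ define
\[
y_j=\begin{cases}
B_j, & j\le2k+1,\\[2pt]
\tau\Big(c\,x_j+\sum_{i=1}^kx_{j-i}\Big), & j\ge2k+2.
\end{cases}
\]
In the second case $y_j=\tau cB_j+\tau\sum_{i=1}^kB_{j-i}-W$. Here $\tau c\ge1/2$, and $0\le W\le\tau\sum_{i=1}^kB_{j-i}\le k\tau B_j$ because $B_l$ increases with $l$. Hence in both cases
\begin{equation}\label{eq.y}
B_j/2\le y_j\le B_j .
\end{equation}

Suppose that $Q_j>0$. By \eqref{eq.x} and parts (b) and (d) of Lemma \ref{lem.product}, we have $\Delta y_j\le0$. Equality is possible only if $j+k$ is a front node, and then $\Delta x_{j+k}<0$ by part (a). All these drifts depend only on $S$, so they take finitely many values. We can therefore fix $0<\varepsilon\le8^{-N-1}$ and $\delta_0>0$ such that the functions
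\[
Y_j=y_j+\varepsilon\,x_{\min(j+k,N)}
\]
satisfy $\Delta Y_j\le-\delta_0$ whenever $Q_j>0$.

Now suppose that $Q_j=0$, so that $B_j=B_{j-1}$. Put $Y_{k+1}=0$ and $Y^*=\max_l8^{-l}Y_l$. By \eqref{eq.y},
\[
8^{-j}Y_j\le8^{-j}(B_{j-1}+\varepsilon B_N)\le8^{-j}(2Y_{j-1}+2\varepsilon Y_N)\le\tfrac14Y^*+\tfrac14Y^*=\tfrac12Y^* .
\]

We apply Proposition \ref{prop.lyapunov} with $d=N$ and $\delta=8^{-N}\delta_0$ to the functions $Z_j=8^{-j}Y_j-2L$, $k+2\le j\le N$. Their increments are bounded and do not depend on $L$. If $Q_j>0$, the first alternative holds. If $Q_j=0$ and $Y^*\ge2L$, then $Z_j\le\max_{l\ge k+2}Z_l-L$. If $Q_j=0$ and $Y^*<2L$, then $Z_j\le-L$. So the second alternative holds whenever $Q_j=0$.

The sets $\{Z_N\le z\}$ are finite by \eqref{eq.y}. Schedules consisting of a single node $j\ge k+2$ lead from any state to the empty state, and the empty schedule leaves that state unchanged. Thus the induced chain is ergodic, and $B_N$ is integrable under its stationary distribution $\pi$.

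By stationarity $\E_\pi\Delta x_j=0$, so \eqref{eq.x} gives $\E_\pi r_j=\tau$ for $k+1\le j\le N$. Lemma \ref{lem.product}(e) then gives $\E_\pi(r_i-r_{i+1})=\nu\tau/(1+i\nu)$ for $1\le i\le k$. All three claims follow from Proposition \ref{prop.reduction} and \eqref{eq.dynamics}.
\end{proof}

\begin{remark}
A central controller that serves the residue classes modulo $k+1$ in turn achieves throughput $1/(k+1)$. By Theorem \ref{thm.product}, a common back-off rate gives less than $1/(2k+1)$, however large that rate is. For a long interference range, at least about half of the capacity is lost.
\end{remark}

\begin{remark}
Theorem \ref{thm.product} also holds for the continuous-time chain in which node $j$ forwards a packet at rate $r_j(S)$. After uniformisation, node $j$ alone transmits with probability $r_j/N$ at each step. This divides every drift by $N$ and changes nothing else in the proof.
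\end{remark}

\section{Local stability under the random-order protocol}
\label{sec.order}

Throughout this section $k=1$ and $N\ge4$. In place of an exact identity at the source we shall have the upper bound $2/5$ on the flow it admits, and we shall show that the relays can carry any flow below $13/32$.

We first recall the classical computation for random sequential filling of a line (see \cite{Page,Gerin}). Suppose that $j\in S$ has exactly $a$ consecutive non-empty nodes on its left and exactly $b$ on its right. Let $e_a(u)$ be the probability that a given end node of an isolated block of $a$ non-empty nodes has not joined the schedule by time $u$. Then $e_0=1$ and $e_a(u)=1-\int_0^ue_{a-1}(w)\,dw$. Until the back-off of $j$ expires, its two sides evolve independently as isolated blocks. Therefore
\[
r_j=R(a,b):=\int_0^1e_a(u)\,e_b(u)\,du,\qquad e_a(u)=\sum_{i=0}^a\frac{(-u)^i}{i!}.
\]
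For $0\le u\le1$ we have $0\le e_1\le e_3\le\cdots\le e_4\le e_2\le e_0$. So the symmetric function $R$ satisfies
\begin{equation}\label{eq.order}
R(1,b)\le R(3,b)\le R(5,b)\le\cdots\le R(4,b)\le R(2,b)\le R(0,b).
\end{equation}
The values we need are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
R(a,b)&b=0&b=1&b=2&b=3&b=4\\\hline
a=0&1&\frac12&\frac23&\frac58&\frac{19}{30}\\
a=1&&\frac13&\frac38&\frac{11}{30}&\frac{53}{144}\\
a=2&&&\frac7{15}&\frac49&\\
a=3&&&&\frac{179}{420}&
\end{array}
\]
The schedule is always maximal. Hence $r_1+r_2=1$ if $1\in S$, and $r_{N-1}+r_N=1$ if $N\in S$.

For an integer $M\ge1$ put
\[
s(q)=\Big(1-\frac qM\Big)^+,\qquad \chi(q)=\frac M2\,s(q)^2 .
\]
Then $0\le\chi\le M/2$ for $q\ge0$, and the derivative $\chi'=-s$ has Lipschitz constant $1/M$. Consequently
\begin{equation}\label{eq.chi}
\Delta\chi(Q_j)\le-s(Q_j)\,(r_{j-1}-r_j)+\frac1{2M},\qquad 2\le j\le N .
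\end{equation}
This bounded function will account for the worst situation of a relay $j$, in which $j+1$ is non-empty and $j+2$ is empty. That situation cannot last, because $j+1$ sends packets to $j+2$.

\begin{lemma}\label{lem.order}
Write $h_j=r_{j+1}-r_{j+2}$. The random-order protocol has the following properties, of which (b)--(d) hold whether or not $1\in S$.
\begin{enumerate}
\item[(a)] If $1\in S$, then $4r_2+r_3\le2-0.06\cdot{\mathbf 1}\{[1,4]\subseteq S\}$. If $1,2\in S$, then $4r_2+r_3+\frac14r_4\ge2$.
\item[(b)] If $j\in S$ and $j\le N-2$, then $7r_j-r_{j-2}+\frac7{10}s(Q_{j+2})\,h_j\ge\frac{39}{16}$.
\item[(c)] If $Q_{N-1}>0$ or $Q_N\ge M$, then $\frac72(r_{N-1}+r_N)-r_{N-3}+\frac32s(Q_N)(r_{N-1}-r_N)\ge\frac52$.
\item[(d)] If $2\in S$, then $7r_2+2r_1+\frac7{10}s(Q_4)\,h_2\ge3.7$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m$ be the largest integer with $[1,m]\subseteq S$. The sum $4r_2+r_3$ is at most 1 if $m=1$, and it equals 2 if $m=2$ or $m=3$. If $m=4$, it equals $15/8$, and $r_4=5/8$. If $m\ge5$, then \eqref{eq.order} gives $\frac{11}{30}\le r_2\le\frac{53}{144}$, $\frac49\le r_3\le\frac7{15}$ and $r_4\ge\frac{11}{30}$. In that case $4r_2+r_3\le\frac{349}{180}<1.94$ and $4r_2+r_3+\frac14r_4\ge\frac{721}{360}$.

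(b) Let $j\in S$, with $a$ and $b$ as above. If $a=0$ we use $r_{j-2}\le1$. If $a=1$ then $r_{j-2}=0$, and if $a\ge2$ then $r_{j-2}=R(a-2,b+2)$. If $b=0$ we use $h_j\ge-1$. If $b=1$ then $h_j=R(a+1,0)$, and if $b\ge2$ then $h_j=R(a+1,b-1)-R(a+2,b-2)$. Together with \eqref{eq.order} this gives the following table, valid for every $j\in S$. Each entry lists a lower bound for $r_j$, an upper bound for $r_{j-2}$ and a lower bound for $h_j$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc}
&b=0&b=1&b=2&b\ge3\\\hline
a=0&(1,\,1,\,-1)&(\frac12,\,1,\,\frac12)&(\frac23,\,1,\,-\frac13)&(\frac58,\,1,\,-\frac1{10})\\
a=1&(\frac12,\,0,\,-1)&(\frac13,\,0,\,\frac23)&(\frac38,\,0,\,-\frac14)&(\frac{11}{30},\,0,\,0)\\
a=2&(\frac23,\,\frac23,\,-1)&(\frac38,\,\frac58,\,\frac58)&(\frac7{15},\,\frac{19}{30},\,-\frac4{15})&(\frac49,\,\frac{19}{30},\,-\frac{17}{420})\\
a\ge3&(\frac58,\,\frac7{15},\,-1)&(\frac{11}{30},\,\frac49,\,\frac58)&(\frac49,\,\frac7{15},\,-\frac4{15})&(\frac{179}{420},\,\frac7{15},\,-\frac{17}{420})
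\end{array}
\]
Let $j\le N-2$. If $b=1$, then $Q_{j+2}=0$ and $s(Q_{j+2})=1$. If $b\ne1$, the listed bound for $h_j$ is non-positive. In both cases it is also a lower bound for $s(Q_{j+2})h_j$. The left side of (b) is therefore at least
\[
\begin{array}{c|cccc}
&b=0&b=1&b=2&b\ge3\\\hline
a=0&5.3&2.85&3.43&3.30\\
a=1&2.8&2.8&2.45&2.56\\
a=2&3.3&2.4375&2.44&2.44\\
a\ge3&3.2&2.55&2.45&2.48
\end{array}
\]
and the smallest entry is $2.4375=39/16$.

(c) Let $G(s)$ be the left side with $s(Q_N)$ replaced by $s$. It is affine in $s$. If $Q_N>0$, then $G(0)=\frac72-r_{N-3}\ge\frac52$, which settles the case $Q_N\ge M$.

Now let $Q_{N-1}>0$. Since $s(0)=1$, it remains only to show that $G(1)=5r_{N-1}+2r_N-r_{N-3}\ge\frac52$. We use the table of triples with $j=N-1$. If $b=0$, then $G(1)=5r_j-r_{j-2}$, and the four rows give at least $4$, $2.5$, $2.66$ and $2.65$. If $b=1$, then $G(1)=2+3r_j-r_{j-2}$, and they give at least $2.5$, $3$, $2.5$ and $2.65$.

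(d) Take $j=2$. If $a=0$, then $r_1=0$, and the four columns give at least $6.3$, $3.85$, $4.43$ and $4.3$. If $a=1$, then $7r_2+2r_1=2+5r_2$, and they give at least $3.8$, $4.13$, $3.7$ and $3.83$.
\end{proof}

\begin{theorem}\label{thm.order}
Consider the random-order protocol with $k=1$ and $N\ge4$.
\begin{enumerate}
\item[(i)] The induced chain is ergodic. From every initial state, the distribution of $(Q_3(n),\ldots,Q_N(n))$ converges in total variation to the stationary distribution $\pi_N$ of that chain.
\item[(ii)] The throughput is a constant $\theta_N$ with $8/21\le\theta_N<0.398$, and $Q_2(n)/n\to1-2\theta_N>0$ a.s.
\item[(iii)] There are constants $C,\eta>0$, not depending on $N$, such that
\[
\Prob(Q_3+\cdots+Q_j\ge Cj+y)\le e^{-\eta y},\qquad 3\le j\le N,\quad y\ge0 .
\]
This holds under $\pi_N$, and also at every time if nodes $3,\ldots,N$ start empty.
\end{enumerate}
\end{theorem}

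\begin{proof}
Condition 1 of Proposition \ref{prop.reduction} is clear. We have $r_1-r_2=1-2r_2$, where $r_2\le1/2$ always and $r_2\le3/8$ if $3\in S$. So Condition 2 holds with $\kappa=1/4$, and in particular $r_2\le r_1$.

The following drift computations apply both to the line and to the induced chain. Put
\[
x_j=\sum_{i=3}^jQ_i-\frac15Q_3\quad(1\le j\le N),\qquad \rho=\frac{4r_2+r_3}{5}.
\]
Then $x_1=x_2$, and $x_j-x_{j-1}=Q_j$ for $j\ge3$. We have $\Delta x_j=\rho-r_j$ for $j\ge2$, and $\Delta x_1=\rho-r_2\ge\rho-r_1$. Lemma \ref{lem.order}(a) gives $\rho\le2/5$. Define
\begin{equation}\label{eq.F}
\begin{aligned}
F_j&=7x_j-x_{j-2}+\tfrac7{10}\chi(Q_{j+2}),\qquad 3\le j\le N-2,\\
F_{N-1}&=7x_{N-1}-x_{N-3}+\tfrac72Q_N+\tfrac32\chi(Q_N).
\end{aligned}
\end{equation}
Each $x_j$ changes by at most 1 in one step, so each $F_j$ changes by at most 13.

Call an index $j\le N-2$ \emph{busy} if $Q_j>0$, and call $N-1$ busy if $Q_{N-1}>0$ or $Q_N\ge M$. By \eqref{eq.chi} and parts (b) and (c) of Lemma \ref{lem.order}, every busy $j\ge3$ satisfies
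\begin{equation}\label{eq.busy}
\Delta F_j\le6\rho-\frac{39}{16}+\frac3{4M}.
\end{equation}
We take $M=100$, so that the right side is at most $-0.03$.

Put $F_2=0$. If $j\ge3$ is not busy, then
\begin{equation}\label{eq.idle}
F_j\le F_{j-1}+5M .
\end{equation}
Indeed, the terms of $F_j$ other than $7x_j-x_{j-2}$ then add up to less than $5M$. For $j\ge4$ we have $x_j=x_{j-1}$ and $x_{j-2}\ge x_{j-3}$, and for $j=3$ we have $x_3=x_1=0$.

Take $\delta=0.03$, $K=13$ and $d=1$ in Proposition \ref{prop.lyapunov}, and put $C=L+5M$. By \eqref{eq.busy} and \eqref{eq.idle}, the proposition applies to $Z_j=F_j-C(j-2)$, $3\le j\le N-1$, with $Z_2=0$ in the role of $Z_0$. Since $7x_j-x_{j-2}\ge6x_j\ge Q_3+\cdots+Q_j$, we have
\begin{equation}\label{eq.backlog}
Q_3+\cdots+Q_j-Cj\le Z_{\min(j,N-1)},\qquad 3\le j\le N .
\end{equation}
In particular, the sets $\{Z_{N-1}\le z\}$ are finite for the induced chain. With positive probability node 1 is examined first, and a non-empty node $j\ge3$, if there is one, is examined second. Then no packet enters node 3, and a packet beyond node 2, if there is one, moves forward. So the empty state is accessible from every state and has a positive holding probability. The induced chain is therefore ergodic, and Proposition \ref{prop.reduction} gives (i).

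Under $\pi_N$ we have $\E V\le1$. If nodes $3,\ldots,N$ are empty, then \eqref{eq.idle} gives $Z_j\le-L(j-2)$, and so $V\le1$ because $e^{-\eta L}\le1/2$. From such a state \eqref{eq.V} gives $\E V\le1$ at all times. Claim (iii) now follows from \eqref{eq.backlog} and Markov's inequality.

For (ii) consider the stationary induced chain. Since $\E\Delta Q_j=0$ for $j\ge3$, the mean $\E r_j$ has the same value $\theta_N$ for all $2\le j\le N$, while $\E r_1=1-\theta_N$. Proposition \ref{prop.reduction} identifies $\theta_N$ as the throughput and $1-2\theta_N$ as the growth rate of $Q_2$. The second inequality of Lemma \ref{lem.order}(a) gives $\theta_N\ge8/21$.

When $Q_3>0$ we have $r_2\ge1/3$ and $r_3\le2/3$, and nodes 2 and 3 never transmit together. So $Q_3$ jumps up from a positive value with probability at least $\frac13\Prob(Q_3>0)\ge\theta_N/2$. By stationarity it jumps down to a positive value with the same probability. After such a downward jump, nodes $1,\ldots,4$ are all non-empty. The first inequality of Lemma \ref{lem.order}(a) now gives $5\theta_N\le2-0.03\,\theta_N$, and hence $\theta_N<0.398$.
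\end{proof}

\begin{remark}
By (iii), the mean number of packets beyond node 2 under $\pi_N$ is at most $CN+1/\eta$. Since $\theta_N\ge8/21$, Little's law shows that the mean time from reaching node 3 to leaving the line is $O(N)$. This order is optimal, because each hop takes at least one slot.
\end{remark}

We now replace the saturated source by a stream of arrivals. Let $\xi(n)$ be i.i.d.\ bounded non-negative integer random variables with mean $\lambda$, independent of the randomness used by the protocol. Node 1 has a queue with $Q_1(n+1)=Q_1(n)+\xi(n)-D_1(n)$, and it competes only when this queue is non-empty.

\begin{theorem}\label{thm.arrivals}
Consider the random-order protocol with $k=1$, $N\ge4$ and arrivals as above.
\begin{enumerate}
\item[(i)] If $\lambda<13/32$, then $(Q_1,\ldots,Q_N)$ is ergodic and the throughput is $\lambda$. The mean stationary backlog is at most $C'N$, where $C'$ depends only on the distribution of $\xi(0)$.
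\item[(ii)] If $\lambda>2/3$, then $Q_1(n)\to\infty$ a.s.\ and the throughput is $\theta_N<0.398$.
\end{enumerate}
In particular, for every $N\ge4$ the throughput is not a monotone function of $\lambda$.
\end{theorem}

\begin{proof}
(i) Now put $x_j=Q_1+\cdots+Q_j$, so that $\Delta x_j=\lambda-r_j$. Define $F_j$ by \eqref{eq.F} for $j\ge3$, and let
\[
F_0=0,\qquad F_1=9x_1,\qquad F_2=7x_2+2x_1+\tfrac7{10}\chi(Q_4).
\]
For busy $j\ge3$, inequality \eqref{eq.busy} holds with $\lambda$ in place of $\rho$. If $Q_1>0$, then $\Delta F_1\le9(\lambda-\frac12)$. If $Q_2>0$, then $\Delta F_2\le9\lambda-3.7+1/M$ by Lemma \ref{lem.order}(d). Since $6\lambda<39/16$ and $9\lambda<3.7$, all these bounds are negative for some $M$ that depends only on $\lambda$. Inequality \eqref{eq.idle} holds for every $j\ge1$ that is not busy.

Proposition \ref{prop.lyapunov} therefore applies to $Z_j=F_j-(L+5M)j$, $1\le j\le N-1$, with constants that do not depend on $N$. We have $x_N\le F_{N-1}$. Since $\Prob(\xi(0)=0)>0$, the empty state is accessible from every state and has a positive holding probability. So the chain is ergodic, and $\E_\pi V\le1$ gives $\E_\pi x_N\le(L+5M)N$ by Jensen's inequality. Finally, $\E_\pi\Delta x_N=0$ shows that the throughput is $\lambda$.

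(ii) By \eqref{eq.chi}, the function $H=Q_1-\frac13\chi(Q_2)$ satisfies
\[
\Delta H\ge\lambda-\Big(r_1-\tfrac13s(Q_2)(r_1-r_2)\Big)-\frac1{6M}.
\]
The bracket is at most $1/3$ if $Q_1=0$, and it equals $2/3$ if $Q_1>0$ and $Q_2=0$. If both queues are positive, it is at most $2/3$ because $r_2\le r_1\le2/3$. For large $M$ the drift of $H$ is thus bounded below by a positive constant. Its increments are bounded, so $Q_1(n)\to\infty$ a.s. As in the proof of Proposition \ref{prop.reduction}, we couple the system from a late time with the line whose source is saturated, and apply Theorem \ref{thm.order}(ii).
\end{proof}

\begin{remark}
Our results do not cover the random-order protocol with $k\ge2$, or continuous-time models in which the set of transmitters changes on the same time scale as the queues. For the random-order protocol with $k=1$, we have not determined the behaviour for $13/32\le\lambda\le2/3$, nor whether $\theta_N$ converges as $N\to\infty$.
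\end{remark}

\end{document}
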